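\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[body={15cm,24cm}]{geometry}
\usepackage{mathrsfs,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title[Finite-Population Gaps in Sparse Mean-Field Control]{Sharp Finite-Population Gaps for Sparse Mean-Field Minimum Time Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we compare the minimum time needed to steer $N$ agents to a prescribed configuration with its mean-field counterpart, when the average magnitude of the controls is bounded at each instant, as in the model of Cavagnari, Marigonda and Piccoli. The two problems have the same initial and final empirical measures, and their values agree if the bound is removed or made cumulative in time. We consider control-affine systems with bounded Lipschitz fields, on bounded time horizons. For targets of bounded diameter in $\R^d$ at which the system is controllable at first order, we prove that the gap is $O(N^{-1/(d+1)})$. For every $d\ge2$ we construct a smooth system that attains this rate. More generally, if the target lies in a compact set with covering numbers of order $r^{-s}$ and controllability holds at order $k$, the worst-case gap over such systems, in arbitrary state dimension, has order $N^{-\frac1k\min\{\frac34,\frac1{s+1}\}}$.
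\end{abstract}

\maketitle

\section{Introduction}

Mean-field models replace a large population of controlled agents by a curve of probability measures. A measure can split the mass sitting at a point, while an agent has to follow one path. The mean-field problem is therefore a relaxation of the finite one, and its predictive value depends on the gap between the two.

\medskip
In \cite{CMP}, Cavagnari, Marigonda and Piccoli study a population whose members obey a control-affine equation and are coupled only through a \emph{control sparsity} constraint. The average magnitude of the control is bounded either at each instant or after integration in time. They prove a Dynamic Programming Principle, derive Hamilton-Jacobi-Bellman equations for both constraints, and single out the minimum time function as their main example \cite[Section 7]{CMP}. For minimum time problems for measures without this constraint, see \cite{AK,CM,DMR}. The model of \cite{CMP} is motivated by finite populations, but it is not compared with them there.

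\medskip
In \cite{FLOS,CLOS}, convergence of deterministic $N$-agent problems is obtained by $\Gamma$-con\-ver\-gence. For diffusive agents on the $d$-dimensional torus, $d\ge3$, with costs that are Lipschitz in the $1$-Wasserstein distance, the optimal rate is $N^{-1/d}$ \cite{DDJ,Mu}. This is the error made in approximating a density by $N$ points. In \cite{BLOPW,YYP}, gaps of order at most $1/N$ are proved for smooth aggregative costs and for pairwise interaction costs. Finitely many hard coupling constraints can be handled by the Shapley--Folkman argument of \cite{AE}. These estimates do not cover an exact target combined with a constraint at every instant.

\medskip
Here we determine how accurate the minimum time function of \cite{CMP} can be. Given two configurations $\bx,\by$ of $N$ points of $\R^d$, let $\TT_N(\bx,\by)$ be the minimum time in which $N$ agents can move from $\bx$ to $\by$, in any order, subject to
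\begin{equation}\label{eq:budget}
\frac1N\sum_{i=1}^N|u_i(t)|\le\alpha\qquad\text{for a.e. }t.
\end{equation}
Let $\TT(\bx,\by)$ be the mean-field minimum time between the corresponding empirical measures. No density has to be approximated at either end. Indeed, with the cumulative constraint, or with none, Birkhoff's theorem gives $\TT_N=\TT$ (Proposition \ref{prop:cumulative}).

The instantaneous constraint behaves differently. For bounded Lipschitz vector fields and bounded values of $\TT$, we prove the following.
\begin{itemize}
\item For targets of bounded diameter at which the system is controllable at first order, $\TT_N-\TT=O(N^{-1/(d+1)})$ (Theorem \ref{thm:upper}).
\item For every $d\ge2$ this rate, slower than $N^{-1/d}$, is attained by one smooth system that is controllable at first order everywhere. The configurations have bounded diameter, but their location depends on $N$. Inside a fixed ball we attain the rate up to a logarithmic factor (Theorem \ref{thm:domino}).
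\item For targets in a compact set with covering numbers of order $r^{-s}$, and controllability of order $k$, the optimal exponent is $\frac1k\min\{\frac34,\frac1{s+1}\}$. Here the lower bound uses auxiliary state variables (Theorems \ref{thm:upper} and \ref{thm:entropy}).
\end{itemize}

The main example is a domino effect. Two columns of agents drift towards two columns of targets, and each column leaves its last target vacant. One spare agent is available. In the mean-field problem it fills half of each vacancy, so only half of the mass of each column has to advance by one place. A real agent must choose, and then the whole of the other column has to advance. A column with spacing $r$ can hold about $r^{-d}$ agents. The population must either find an extra budget of order $r^{-d}/N$, or take an extra time of order $r$. The two quantities balance at $r=N^{-1/(d+1)}$.

\medskip
Some of our tools come from combinatorial optimization. Long alternating paths and cycles are a known obstacle to rounding matchings under several budgets, see \cite{CVZ}. Lemma \ref{lem:split} is a second-moment version of Bansal's sub-isotropic rounding \cite{Ba}, from which we borrow the idea of leaving slack in the number of constraints. Lemma \ref{lem:signs} is a standard random construction in discrepancy theory, cf.\ \cite{Sp}.

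\medskip
Section \ref{sec:prelim} collects notation and classical facts, and Section \ref{sec:setting} states the problem and the results. In Section \ref{sec:round} we prove an abstract rounding principle and deduce the upper bound. Section \ref{sec:domino} contains the domino example, and Section \ref{sec:entropy} treats arbitrary compact targets. Two auxiliary estimates are proved in Appendix \ref{sec:app}.

\section{Preliminaries and notation}\label{sec:prelim}

The symbols below are used throughout.
\begin{center}\small
\begin{tabular}{ll}
$|x|$, $|x|_1$ & the Euclidean norm and the $\ell^1$ norm;\\
$a_+$ & the positive part of $a$;\\
$a\asymp b$ & $a/b$ lies between two positive constants;\\
$\chi_E$ & the characteristic function of $E$;\\
$\mu_{\bx}$ & the empirical measure $\frac1N\sum_i\delta_{x_i}$ of $\bx=(x_1,\dots,x_N)$;\\
$\mathcal N(K,r)$ & the least number of closed balls of radius $r$ covering $K$.
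\end{tabular}
\end{center}

\begin{definition}[Critical scale]
For a nonempty compact set $K$ we put
\[\eps_N(K):=\inf_{r>0}\Big\{r+\frac{\mathcal N(K,r)}N\Big\}.\]
\end{definition}

If $\mathcal N(K,r)\asymp r^{-s}$ for $r\le1$, then $\eps_N(K)\asymp N^{-1/(s+1)}$. Every compact $K\subset\R^d$ satisfies $\eps_N(K)\le CN^{-1/(d+1)}$, with $C$ depending only on $d$ and on a bound for the diameter of $K$.

We rely on three classical facts.
\begin{itemize}
\item[(F1)] \emph{Superposition} \cite[Theorem 8.2.1]{AGS}. A narrowly continuous curve of probability measures that solves the continuity equation with a bounded Borel field is the family of time marginals of a probability measure on the integral curves of that field.
\item[(F2)] \emph{Integrality} (total unimodularity of bipartite incidence matrices \cite[Chapter 19]{Sch}). Let a finite set $\Omega$ be partitioned in two ways, and let $p\in[0,1]^\Omega$ have an integer sum on each block of both partitions. Then $p$ is a convex combination of points of $\{0,1\}^\Omega$ with the same block sums. Birkhoff's theorem is a special case.
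\item[(F3)] The mean of a bounded finite-dimensional random vector is a convex combination of finitely many of its values.
\end{itemize}

\section{Setting of the problem and main results}\label{sec:setting}

\begin{definition}[Standing assumptions]
A \emph{system} consists of a number $\alpha>0$, a compact convex set $U\subset\R^m$ containing $0$, and bounded Lipschitz fields $f_0,\dots,f_m:\R^d\to\R^d$. We set
\[f(x,u):=f_0(x)+\sum_{j=1}^mu^jf_j(x),\qquad \Psi(x,v):=\inf\{|u|:\,u\in U,\ f(x,u)=v\},\]
with $\inf\emptyset=+\infty$. A \emph{control} is a measurable $U$-valued function of time. We write $\gamma^{x,u}$ for the solution of $\dot\gamma=f(\gamma,u)$, $\gamma(0)=x$.
\end{definition}

\begin{remark}
In \cite{CMP} the matrix $(f_1,\dots,f_m)$ must also have constant rank. This can always be arranged: append the $d$ coordinate fields and replace $U$ by $U\times\{0\}$. Neither the trajectories nor $\Psi$ change. Thus all our examples fall within the assumptions of \cite{CMP}.
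\end{remark}

\begin{definition}[Minimum times and gap]
A \emph{feasible trajectory} on $[0,T]$ is a narrowly continuous curve of probability measures solving $\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0$ for a Borel field $v$ such that
\begin{equation}\label{eq:mf}
\int_{\R^d}\Psi(x,v_t(x))\,d\mu_t(x)\le\alpha\qquad\text{for a.e. }t.
\end{equation}
We denote by $\TT(\bx,\by)$ the infimum of the times $T$ for which a feasible trajectory joins $\mu_{\bx}$ to $\mu_{\by}$. This is the minimum time function of \cite[Section 7]{CMP} with target set $\{\mu_{\by}\}$.

We denote by $\TT_N(\bx,\by)$ the infimum of the times $T$ for which there are controls $u_1,\dots,u_N$ satisfying \eqref{eq:budget} and a permutation $\pi$ with $\gamma^{x_i,u_i}(T)=y_{\pi(i)}$ for all $i$. Finally,
\[\mathscr G_N(K,\bar T):=\sup\big\{\TT_N(\bx,\by)-\TT(\bx,\by):\ \bx\in(\R^d)^N,\ \by\in K^N,\ \TT(\bx,\by)\le\bar T\big\}.\]
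\end{definition}

\begin{lemma}[Random controls]\label{lem:random}
A feasible trajectory on $[0,T]$ joins $\mu_{\bx}$ to $\mu'$ if and only if there are jointly measurable random controls $u_1,\dots,u_N$ such that
\[\sum_i\mathbb E|u_i(t)|\le N\alpha\ \text{ for a.e. }t,\qquad \frac1N\sum_i\mathrm{Law}\big(\gamma^{x_i,u_i}(T)\big)=\mu'.\]
In particular $\TT\le\TT_N$. The equivalence also holds if the left-hand sides of \eqref{eq:mf} and of the above inequality are replaced by their integrals over $[0,T]$.
\end{lemma}

\begin{proof}
Given a feasible trajectory, let $\bar u(t,x)\in U$ be the control of least norm that produces $v_t(x)$. It is defined $d\mu_t\,dt$-a.e. It is Borel, being the limit as $n\to\infty$ of the minimizers over $U$ of $|u|^2+n|f(x,u)-v_t(x)|^2$. Let $\gamma$ be a random integral curve given by (F1). We take for $u_i$ the control $\bar u(\cdot,\gamma(\cdot))$ conditioned on $\gamma(0)=x_i$.

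Conversely, pick an agent uniformly at random, and let $u$ be its control and $\gamma$ its trajectory. Put $\mu_t=\mathrm{Law}(\gamma(t))$ and $\bar u(t,x)=\mathbb E[u(t)\,|\,\gamma(t)=x]\in U$. Since $f$ is affine in $u$, the continuity equation holds with $v_t(x)=f(x,\bar u(t,x))$. Jensen's inequality gives $\int\Psi(x,v_t)\,d\mu_t\le\mathbb E|u(t)|$.
\end{proof}

The next observation is the usual exactness of the assignment relaxation.

\begin{proposition}[No gap for the cumulative constraint]\label{prop:cumulative}
If the left-hand sides of \eqref{eq:budget} and \eqref{eq:mf} are replaced by their integrals over $[0,T]$, then $\TT_N=\TT$. The same is true if no bound is imposed on the average control.
\end{proposition}

\begin{proof}
Take random controls on $[0,T]$ as in Lemma \ref{lem:random}, with $\mu'=\mu_{\by}$. Let $c_{ij}\in[0,+\infty]$ be the infimum of $\int_0^T|u|$ over the controls steering $x_i$ to $y_j$ in time $T$. When finite it is attained, by weak$^*$ compactness and Lemma \ref{lem:stab}. Let $P_{ij}$ be the probability that agent $i$ ends at $y_j$, divided by the multiplicity of $y_j$ in $\by$. Then $P$ is doubly stochastic and $\sum P_{ij}c_{ij}\le\sum_i\mathbb E\int_0^T|u_i|$. By (F2), some permutation $\pi$ satisfies $\sum_ic_{i\pi(i)}\le\sum P_{ij}c_{ij}$.
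\end{proof}

\begin{definition}[Controllability of order $k$]
Let $k\ge1$ be an integer. A system satisfies $(H_k)$ on $K\subseteq\R^d$, with constants $C_0,\delta_0>0$, if the following holds. Whenever $y\in K$ and $|x-y|\le\delta\le\delta_0$, some control with $|u(t)|\le\alpha$ steers $x$ to $y$ in time exactly $C_0\delta^{1/k}$.
\end{definition}

For instance, $(H_1)$ holds if the velocities $\{f(x,u):u\in U,\ |u|\le\alpha\}$ contain a fixed ball centred at $0$ for all $x$ within a fixed distance of $K$. Larger values of $k$ allow for directions that are reached only through Lie brackets.

\begin{theorem}[Upper bound]\label{thm:upper}
Given a system and $\bar T>0$, there is a constant $C$ with the following property. If $(H_k)$ holds on a nonempty compact set $K$, then
\[\mathscr G_N(K,\bar T)\le C_0\,\delta^{1/k},\qquad\text{where }\ \delta:=C\big(N^{-3/4}+\eps_N(K)\big),\]
provided that $\delta\le\delta_0$. If both problems only require all the mass to be in $K$ at the final time, the same bound holds with $\delta=CN^{-3/4}$.
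\end{theorem}

\begin{theorem}[Sharpness in $\R^d$]\label{thm:domino}
For every $d\ge2$ there are $c>0$ and a system in $\R^d$, with $\alpha=1/2$ and $C^\infty$ fields with bounded derivatives, which satisfies $(H_1)$ on all of $\R^d$ and has the following properties for all large $N$.
\begin{enumerate}
\item There are $\bx,\by$, contained in a set of diameter at most $25$, with
\[\TT(\bx,\by)=3,\qquad \TT_N(\bx,\by)\ge3+cN^{-1/(d+1)}.\]
\item There are $\bx,\by$, contained in the ball of radius $25$ centred at $0$, with
\[\TT(\bx,\by)=3,\qquad \TT_N(\bx,\by)\ge3+c(N\log^2N)^{-1/(d+1)}.\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness for every compact target]\label{thm:entropy}
Let $k,q\ge1$ be integers. There are a system in $\R^{3q+7}$ with $\alpha=1/2$, and an isometric copy $\mathbb B\subset\R^{3q+7}$ of the closed unit ball of $\R^q$ on which $(H_k)$ holds, such that
\[\mathscr G_N(K,4)\ge\Big(c\big(N^{-3/4}+\eps_N(K)\big)\Big)^{1/k}\]
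for every nonempty compact $K\subseteq\mathbb B$ and every $N\ge N_0$. Here $c>0$ and $N_0$ are absolute constants.

There is also a system with $C^\infty$ fields, satisfying $(H_k)$ on $\mathbb B$, such that $\mathscr G_N(K,4)\ge(\eps_N(K)/160)^{1/k}$ for all such $K$ and all $N$ with $N\eps_N(K)\ge16$.
\end{theorem}

Taking for $K$ a single point shows that the last assertion of Theorem \ref{thm:upper} is sharp as well.

\section{A general rounding principle}\label{sec:round}

In this section we replace random controls by deterministic ones. The dynamics enters only at the very end.

Let $\Omega$ be the disjoint union of finite sets $\Omega_1,\dots,\Omega_N$. Let $\Delta$ be the set of $p\in[0,1]^\Omega$ that sum to $1$ on each $\Omega_i$. We say that $p$ \emph{splits} agent $i$ if it is positive at two or more points of $\Omega_i$. Fix $p^0\in\Delta$. For a map $X$ from $\Omega$ to a Hilbert space, set
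\[\Phi_X(p):=\Big\|\sum_{\omega\in\Omega}(p_\omega-p^0_\omega)X_\omega\Big\|^2+2\sum_{i=1}^N\bigg(\sum_{\omega\in\Omega_i}p_\omega\|X_\omega\|^2-\Big\|\sum_{\omega\in\Omega_i}p_\omega X_\omega\Big\|^2\bigg).\]
The $i$-th bracket is a variance. It is nonnegative, and it vanishes if $p$ does not split $i$.

\begin{lemma}[Few split agents]\label{lem:split}
Let $\bar p\in\Delta$, and let $\kappa$ linear functionals on $\R^\Omega$ be given. There is $p\in\Delta$ which gives these functionals the same values as $\bar p$, satisfies $\Phi_X(p)\le\Phi_X(\bar p)$, and splits at most $2\kappa$ agents.
\end{lemma}

\begin{proof}
Minimize $\Phi_X$ over the points of $\Delta$ at which the functionals have the prescribed values, and choose a minimizer $p$ with smallest support. Suppose that it splits $s>2\kappa$ agents. For each of them pick two points $\omega_i\ne\omega_i'$ of $\Omega_i$ in the support of $p$, and put $\xi_i=X_{\omega_i}-X_{\omega'_i}$. For $t\in\R^s$, let $p(t)$ be obtained by moving mass $t_i$ from $\omega'_i$ to $\omega_i$. Then $\Phi_X(p(t))$ is an affine function of $t$ plus
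\[Q(t)=\Big\|\sum_it_i\xi_i\Big\|^2-2\sum_it_i^2\|\xi_i\|^2.\]
The Gram matrix of the unit vectors $\xi_i/\|\xi_i\|$, $\xi_i\neq0$, has trace at most $s$, so at most $s/2$ of its eigenvalues exceed $2$. Hence $Q\le0$ on a subspace of dimension at least $s/2>\kappa$. This subspace contains a line on which the functionals are constant. On that line $\Phi_X(p(t))$ is a concave polynomial with a local minimum at $0$, so it is constant. Following the line until a coordinate vanishes gives a minimizer with smaller support, a contradiction.
\end{proof}

\begin{proposition}[Rounding principle]\label{prop:round}
For $i=1,\dots,N$, consider a random pair made of a control $u_i$ on $[0,1]$ and a label in $\{1,\dots,n\}$. Assume that $\sum_i\mathbb E|u_i(t)|\le N\alpha$ a.e., and that the expected number $N_l$ of agents with label $l$ is an integer for each $l$.

Then one can choose an outcome $\omega_i$ for each agent, with control $u_{\omega_i}$, and controls $v_1,\dots,v_N$ satisfying \eqref{eq:budget}, so that exactly $N_l$ of the outcomes have label $l$ and
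\[\max_i\sup_{t\le1}\Big|\int_0^t(v_i-u_{\omega_i})\Big|\le C\Big(N^{-3/4}+\frac nN\Big).\]
The constant $C$ depends only on $U$ and $\alpha$.
\end{proposition}

\begin{proof}
Let $\mathcal D_j$ be the family of dyadic subintervals of $[0,1]$ of length $2^{-j}$, and let $E_j$ be the operator of averaging over them. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. With $g_I=|I|^{-1}\int gh_I$ we have
\[E_{j+1}g=E_jg+\sum_{I\in\mathcal D_j}g_Ih_I.\]
Define $j_0$ by $4^{j_0}\le N<4^{j_0+1}$, and put $J=2j_0$ and $\Lambda=N^{1/4}+n$. Set $\theta_j=\frac142^{(j-J)/2}$ for $j_0\le j<J$. These numbers add up to less than $1$, and we choose $\theta_J$ to make the total equal to $1$. Summing geometric series gives
\begin{equation}\label{eq:theta}
\sum_{j=j_0}^{J-1}\theta_j^{-1}\le CN^{1/4},\qquad \sum_{j=j_0}^J\theta_j2^{-j}\le CN^{-3/4}.
\end{equation}
Below, $\sum_{j,I}$ runs over $j_0\le j<J$ and $I\in\mathcal D_j$.

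\medskip
\emph{Step 1: finitely many outcomes.} To an outcome $\omega$ of any agent we associate
\[w_\omega(t):=|u_\omega(t)|+\alpha-\frac1N\sum_i\mathbb E|u_i(t)|.\]
Then $|u_\omega|\le w_\omega\le R:=\alpha+\max_U|u|$ a.e., and the $N$ expectations of $w(t)$ add up to $N\alpha$. For each agent apply (F3) to the vector made of $E_Jw$ and of the indicators of the labels. We obtain finite sets of outcomes $\Omega_i$ and a strictly positive $p^0\in\Delta$ which gives total mass $N_l$ to label $l$ and satisfies
\begin{equation}\label{eq:flat}
\sum_\omega p^0_\omega E_Jw_\omega\equiv N\alpha.
\end{equation}

\medskip
\emph{Step 2: at most $2n$ split agents.} Put $a_I=\sum_\omega p^0_\omega|(w_\omega)_I|$. If $a_I=0$, all the $(w_\omega)_I$ vanish, and we omit $I$ from the sums and vectors below. Define
\[X_\omega:=\bigg(\Big(\frac{|I|}{\theta_ja_I}\Big)^{1/2}\big((w_\omega)_I,\ |(w_\omega)_I|\big)\bigg)_{j,I},\qquad Y_\omega:=N^{-1/8}E_{j_0}w_\omega\in L^2(0,1).\]
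Since $|(w_\omega)_I|\le R$, we have
\[\Phi_X(p^0)\le2\sum_\omega p^0_\omega\|X_\omega\|^2\le4R\sum_{j,I}\frac{|I|}{\theta_j}\le CN^{1/4}.\]
Apply Lemma \ref{lem:split} to $X$ and $\bar p=p^0$, preserving the $n$ label masses and the $2^{j_0}$ coordinates of $\sum p_\omega Y_\omega$. The resulting $p^1$ satisfies
\[\Phi_X(p^1)\le CN^{1/4},\qquad \Phi_Y(p^1)\le4(n+2^{j_0})R^2N^{-1/4}\le C\Lambda.\]
Apply the lemma again, to the pair $(X,Y)$ and $\bar p=p^1$, preserving only the label masses. We get $p\in\Delta$ which splits at most $2n$ agents and has $\Phi_X(p)+\Phi_Y(p)\le C\Lambda$. Write
\[S_I=\sum_\omega p_\omega(w_\omega)_I,\qquad A_I=\sum_\omega p_\omega|(w_\omega)_I|.\]
By \eqref{eq:flat}, and since $N^{1/4}\Lambda\le\Lambda^2$, it follows that
\begin{equation}\label{eq:selected}
\Big\|\sum_\omega p_\omega E_{j_0}w_\omega-N\alpha\Big\|_{L^2}\le C\Lambda,\qquad \sum_{j,I}|I|\,\frac{S_I^2+(A_I-a_I)^2}{\theta_ja_I}\le C\Lambda.
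\end{equation}
Using $\theta_j\le1$ and the inequality $x-a\le x^2/(4a)$ for $a>0$, we find
\[|S_I|-\theta_jA_I\le|S_I|+|A_I-a_I|-\theta_ja_I\le\frac{S_I^2+(A_I-a_I)^2}{2\theta_ja_I}.\]
Therefore
\begin{equation}\label{eq:residual}
\sum_{j,I}|I|\,\big(|S_I|-\theta_jA_I\big)_+\le C\Lambda.
\end{equation}

\medskip
\emph{Step 3: rescheduling.} Let $\Theta_j=\theta_{j+1}+\dots+\theta_J\le1$. For $I\in\mathcal D_j$ we can choose $\tau_I\in[-1,1]$ so that
\[|\Theta_jS_I+\theta_j\tau_IA_I|\le(|S_I|-\theta_jA_I)_+.\]
For each $\omega$ define a linear operator on scalar or vector functions by
\[L_\omega g:=\theta_JE_Jg+\sum_{j=j_0}^{J-1}\theta_j\Big(E_jg+\sum_{I\in\mathcal D_j}\tau_I\,\mathrm{sgn}\big((w_\omega)_I\big)\,g_Ih_I\Big).\]
At a point of $I\in\mathcal D_j$, the $j$-th bracket is a convex combination of the averages of $g$ on the two halves of $I$, with coefficients independent of $g$. Hence $L_\omega u_\omega$ is a control, and $|L_\omega u_\omega|\le L_\omega w_\omega\le R$. Moreover, for $j_0\le j\le J$ the term with weight $\theta_j$ has the same integral as $g$ on each interval of $\mathcal D_j$. By \eqref{eq:theta},
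\begin{equation}\label{eq:weak}
\sup_t\Big|\int_0^t(L_\omega u_\omega-u_\omega)\Big|\le2R\sum_{j=j_0}^J\theta_j2^{-j}\le CN^{-3/4}.
\end{equation}
Expanding each $E_j$ from level $j_0$ gives
\[\sum_\omega p_\omega L_\omega w_\omega=\sum_\omega p_\omega E_{j_0}w_\omega+\sum_{j,I}(\Theta_jS_I+\theta_j\tau_IA_I)\,h_I.\]
By \eqref{eq:selected} and \eqref{eq:residual}, this function is within $C\Lambda$ of $N\alpha$ in $L^1(0,1)$.

\medskip
\emph{Step 4: conclusion.} Apply (F2) to $p$, with $\Omega$ partitioned by agents and by labels. We obtain outcomes $\omega_i\in\Omega_i$ with the required label counts and with $p_{\omega_i}>0$. The function $Z=\sum_iL_{\omega_i}w_{\omega_i}$ differs from $\sum_\omega p_\omega L_\omega w_\omega$ only through the split agents, hence by at most $2nR$. Thus $\|Z-N\alpha\|_{L^1}\le C\Lambda$. Since $0\in U$, the functions
\[v_i:=\frac{N\alpha}{\max\{Z,N\alpha\}}\,L_{\omega_i}u_{\omega_i}\]
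are controls. They satisfy \eqref{eq:budget}, and
\[\|v_i-L_{\omega_i}u_{\omega_i}\|_{L^1}\le\frac R{N\alpha}\|Z-N\alpha\|_{L^1}\le\frac{C\Lambda}N.\]
Together with \eqref{eq:weak}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose that a feasible trajectory joins $\mu_{\bx}$ to $\mu_{\by}$ in time $T\le\bar T+1$. Take random controls as in Lemma \ref{lem:random}, and discard the null set of outcomes that do not end at a point of $\by$. Choose $r$ with $r+n/N\le2\eps_N(K)$, where $n=\mathcal N(K,r)$, and partition $K$ into $n$ cells of diameter at most $2r$. Label each outcome by the cell in which it ends. Then $N_l$ is the number of indices $j$ with $y_j$ in the $l$-th cell.

Apply Proposition \ref{prop:round}, rescaled to $[0,T]$, and Lemma \ref{lem:stab}. We obtain controls $v_i$ satisfying \eqref{eq:budget} and a permutation $\pi$ with
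\[|\gamma^{x_i,v_i}(T)-y_{\pi(i)}|\le2r+C'\Big(N^{-3/4}+\frac nN\Big)\le\delta\]
for a suitable constant $C$ in the definition of $\delta$. By $(H_k)$, all the agents can be at their targets after a further time $C_0\delta^{1/k}$, using controls of norm at most $\alpha$. We conclude by taking the infimum over $T$.

For the last assertion, use a single label, and let the target of agent $i$ be the end point in $K$ of the outcome $\omega_i$.
\end{proof}

\section{The domino example}\label{sec:domino}

\subsection{The system}
Write $x=(z,x')\in\R\times\R^{d-1}$ and call $z$ the \emph{height}. Take $\alpha=1/2$,
\[U=\{(u,v_0,v')\in\R\times\R\times\R^{d-1}:\ 0\le u\le1,\ |v'|_1\le v_0\le1/4\},\]
and the dynamics
\begin{equation}\label{eq:system}
\dot z=1+\beta(x)u-16v_0,\qquad \dot x'=16v',\qquad\text{where }\ \beta(x)=b(z)g(x'_1)+b_*(z).
\end{equation}
Here $b,b_*:\R\to[0,1]$ are smooth. The function $b$ equals $1$ on $[0.1,1.3]$ and is supported in $(0,1.4)$, while $b_*$ equals $1$ on $[12,20]$ and is supported in $(11,21)$. The smooth function $g:\R\to[0,1/100]$, with $|g'|\le1/8$, is specified later.

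Thus the agents drift upwards, can accelerate where $\beta>0$, and must brake in order to move sideways. We always have $\dot z\le2$. Controls with $u=0$ have norm at most $\sqrt2/4<\alpha$ and produce every velocity of $\ell^1$ norm at most $1/2$. Hence $(H_1)$ holds on $\R^d$.

\begin{definition}[Chains]
Let $0<9r\le w\le\frac1{10d}$ and $Q=[0,\frac1{10d}]\times[0,w]\times[0,\frac1{10d}]^{d-2}$. An \emph{$(r,w)$-chain} is a sequence $P_0,\dots,P_n$ in $r\mathbb Z^d\cap Q$, with nondecreasing heights, such that
\[|P_{j+1}-P_j|_1=r,\qquad |P_l-P_j|_1\ge2r\ \text{ if }|l-j|\ge2.\]
\end{definition}

There are chains with $n\asymp wr^{-d}$, the constants depending only on $d$. Indeed, visit all the points of the grid $2r\mathbb Z^d\cap Q$ along a back-and-forth path that completes each horizontal layer before moving up, and insert the midpoint of each step. Distinct points of the resulting sequence are at $\ell^1$ distance at least $2r$, except for a midpoint and an end point of the same step.

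\subsection{The lower bound}

\begin{proposition}[Domino effect]\label{prop:domino}
Suppose that $g\equiv r$ on $[a-w,a+2w]$ and on the translate of this interval by $2$, for some $a\in\R$. Let $P_0,\dots,P_n$ be an $(r,w)$-chain with $n\ge16$, and let $N\ge3n+2$. Then there are $\bx,\by$ such that
\[\TT(\bx,\by)=3,\qquad\TT_N(\bx,\by)\ge3+\min\Big\{\frac r{10},\frac n{20N}\Big\}.\]
All their points satisfy $-3\le z\le18$ and $|x'-ae|\le3$, where $e=(1,0,\dots,0)\in\R^{d-1}$.
\end{proposition}

\begin{proof}
After a translation we may assume $a=0$. For $0\le j\le n$ and $c=1,2$, put
\[x^1_j=(0.1,0)+P_j,\qquad x^2_j=(-0.9,2e)+P_j,\qquad y^c_j=x^c_j+(3,0).\]
Let $D=\lfloor(N-n)/2\rfloor$ and $D'=N-D-2n-1\ge0$. The configuration $\bx$ consists of
\begin{itemize}
\item two \emph{columns} of agents $x^c_0,\dots,x^c_{n-1}$, for $c=1,2$;
\item one \emph{spare} agent at $(2,e)$;
\item $D$ \emph{runners} at $(12,e)$ and $D'$ \emph{idle} agents at $(-3,e)$.
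\end{itemize}
The configuration $\by$ consists of the two columns $y^c_1,\dots,y^c_n$, of $D$ copies of $(18,e)$, and of $D'+1$ copies of $(0,e)$. No agent can reach height $18$ before time $3$, so $\TT\ge3$.

\medskip
\emph{Claim 1: $\TT(\bx,\by)\le3$.}

We describe random controls and use Lemma \ref{lem:random}. If $|\xi|_1\le h\le4$, the constant control $(0,h/16,\xi/16)$ on $[2,3]$ shifts the end point of an otherwise drifting agent by $(-h,\xi)$. We call this a \emph{correction}.

The runners use the control $(1,0,0)$ throughout, and the idle agents drift. The spare agent would drift to $(5,e)$. With equal probabilities it is corrected to $y^1_n$ or to $y^2_n$, which requires $1.8\le h\le2.9$ and $|\xi|_1\le1.1$.

With probability $1/2$, the agent at $x^c_j$ uses $(1,0,0)$ on $[c-1,c]$. During this interval its height stays in $[0.1,1.3]$, so it gains exactly $r$ in height. It then ends at $y^c_{j+1}$, after a correction with $h=r$ if $P_{j+1}-P_j$ is horizontal. With probability $1/2$ it drifts to $y^c_j$. For $j=0$ this is not a target, and the agent is corrected to $(0,e)$, which requires $2.1\le h\le3.2$ and $|\xi|_1\le1.1$.

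The final distribution is $\mu_{\by}$. On $[0,2]$ the expected total magnitude of the controls is $D+n/2\le N/2$. On $[2,3]$ it is at most $D+(n+2)\sqrt2/4\le N/2$. This proves Claim 1.

\medskip
Suppose now that $N$ agents obeying \eqref{eq:budget} reach $\by$ at time $3+\tau$, with $0\le\tau\le r/10$. We have to show that $N\tau\ge n/20$.

\medskip
\emph{Claim 2: the targets of one of the columns are all taken by agents of that column.}

Agents other than the runners stay below height $10$, so $\beta\le1/100$ along their paths. Hence all the runners are needed at $(18,e)$. For each of them $6\le3+\tau+\int u$, that is,
\begin{equation}\label{eq:runner}
\int_0^{3+\tau}(1-u)\,dt\le2\tau.
\end{equation}
The idle agents end below height $1$, and so they take no column target.

Let the agent at $x^c_j$ end at $y^c_j+(h,\xi)$. Put $B=\int\beta u\,dt\le0.04$ and $V=16\int v_0\,dt$. Then
\begin{equation}\label{eq:cone}
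h=\tau+B-V,\qquad|\xi|_1\le V,\qquad\text{and so}\qquad h+|\xi|_1\le\tau+B.
\end{equation}
A target of the other column would require $h\ge-1.1$ and $|\xi|_1\ge1.9$, contradicting \eqref{eq:cone}. Since the spare agent takes only one target, Claim 2 follows. We fix such a column $c$, and set
\[W=[c-1.25,\ c+0.35]\cap[0,3],\qquad |W|\le1.6.\]

\medskip
\emph{Claim 3: every agent of column $c$ satisfies $\int_Wu\,dt\ge0.9$.}

Suppose that the agent at $x^c_j$ ends at $y^c_l$ with $l>j$. Then $h\ge0$, so \eqref{eq:cone} gives
\[V\le\tau+B,\qquad|P_l-P_j|_1\le\tau+B.\]
The lateral displacement of the agent never exceeds $V$. Therefore $B\le4(r+V/8)$, and hence $V\le8.2r\le w$. It follows that $g=r$ along the whole path. In turn $B\le4r$, $V\le4.1r$, and
\[|z(t)-z(0)-t|\le4.1r\le0.05.\]
Since $1.1-c\le z(0)\le1.2-c$, the factor $b(z(t))$ vanishes for $t\notin W$. Thus
\[|P_l-P_j|_1\le\frac r{10}+r\int_Wu\,dt\le1.7r.\]
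This forces $l=j+1$ and $\int_Wu\,dt\ge0.9$.

The assignment $j\mapsto l$ is a bijection from $\{0,\dots,n-1\}$ to $\{1,\dots,n\}$, and we have shown that $l\le j+1$ in all cases. Summing over $j$ gives $l=j+1$ for every $j$, which proves Claim 3.

\medskip
Finally we integrate \eqref{eq:budget} over $W$. Claim 3 and \eqref{eq:runner} give
\[0.9n+D(|W|-2\tau)\le\frac N2|W|.\]
Since $0\le N/2-D\le(n+1)/2$, we obtain $N\tau\ge0.9n-0.8(n+1)\ge n/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domino}]
Let $\varphi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,2]$ and supported in $(-2,3)$. Define
\[g(s)=\sum_{j\ge j_*}2^{-j}\sum_{(a,w)}\Big[\varphi\Big(\frac{s-a}w\Big)+\varphi\Big(\frac{s-a-2}w\Big)\Big],\]
where $(a,w)$ runs over the two pairs $(4j,\frac1{10d})$ and $(\frac1j,\frac1{10j^2})$. The series converges uniformly with all its derivatives. For $j_*$ large its terms have disjoint supports, $g\le1/100$ and $|g'|\le1/8$. We apply Proposition \ref{prop:domino} with $r=2^{-j}$ and $n\asymp wr^{-d}$.

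For (1), take the first pair and $r\asymp N^{-1/(d+1)}$. For (2), take the second pair and $r\asymp(N\log^2N)^{-1/(d+1)}$, so that $w\asymp(\log N)^{-2}$. In both cases $n/N\asymp r$, and the conditions $9r\le w\le\frac1{10d}$, $n\ge16$ and $N\ge3n+2$ hold for large $N$.
\end{proof}

\section{Arbitrary targets and higher order controllability}\label{sec:entropy}

To prove Theorem \ref{thm:entropy}, we first reduce it to a problem about scalar controls $u:[0,2]\to[0,1]$. We fix a smooth $\rho:\R\to[0,1]$, supported in $(0,1)$, with $\int\rho=1/2$.

\subsection{Reduction to a fixed horizon}
Let $\phi:\R\times\R^{d_0}\to\R$ and $G:\R^{d_0}\times\R\to\R^{q+1}$ be bounded and Lipschitz. Let $\mathcal L\subset\R^{d_0}$ be a bounded set of \emph{types}, with $\phi(t,\ell)=0$ for $t\ge2$ and $\ell\in\mathcal L$. The \emph{output} of an agent of type $\ell$ under a scalar control $u$ is
\[O(\ell,u):=G\Big(\ell,\int_0^2\phi(t,\ell)u(t)\,dt\Big).\]

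\begin{lemma}[Realization]\label{lem:real}
There is a system with $\alpha=1/2$ and state $(z,\zeta,\ell,\xi,y)\in\R\times\R\times\R^{d_0}\times\R\times\R^{q+1}$ which satisfies $(H_k)$ on $\{(4,0,0,0)\}\times\R^{q+1}$ and has the following properties. Let $\bx$ consist of points $(0,0,\ell_i,0,0)$ with $\ell_i\in\mathcal L$, and let $\by$ consist of points $(4,0,0,0,\bar y_i)$.
\begin{enumerate}
\item If random scalar controls satisfy $\sum_i\mathbb Eu_i\le N/2$ and $\sum_i\mathrm{Law}(O(\ell_i,u_i))=\sum_i\delta_{\bar y_i}$, then $\TT(\bx,\by)\le4$.
\item If $N$ agents obeying \eqref{eq:budget} reach $\by$ at time $4+\tau$, then $\tau\ge0$. Moreover, there are scalar controls with $\sum_iu_i\le N/2$ and a permutation $\pi$ such that $|O(\ell_i,u_i)-\bar y_{\pi(i)}|\le\tau^k$ for all $i$.
\end{enumerate}
The fields are $C^\infty$ if $\phi$ and $G$ are.
\end{lemma}

\begin{proof}
Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3]$ and to $1$ on $[3.5,\infty)$. The set $U$ consists of the $(u,w,v_0,v_1,v')$ with $0\le u\le1$, $|w|\le1/2$ and $|(v_1,v')|\le v_0\le1/4$, where $w\in\R^{d_0+1}$ and $v'\in\R^{d_0+q+2}$. For a large constant $\Lambda$, the dynamics is
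\begin{gather*}
\dot z=1-8\psi(z)v_0,\qquad\dot\zeta=8\psi(z)v_1,\\
\big((\dot\ell,\dot\xi),\dot y\big)=\Big(\big(0,u\,\phi(z,\ell)\big)+\Lambda\rho(z-3)w,\ \ 2\rho(z-2)G(\ell,\xi)\Big)+8\psi(z)(\sin\zeta)^{k-1}v'.
\end{gather*}

To check $(H_k)$, start within $\delta\le1/2$ of a target and keep $u=0$, $w=0$. The control then has norm at most $\sqrt2/4$. First bring $z$ to $4$, in time at most $\delta$. Then take $v_0=1/8$, which freezes $z$ and leaves $8(v_1,v')$ free in the unit ball. Move $\zeta$ to $\delta^{1/k}$, correct $(\ell,\xi,y)$ at speed at least $(\delta^{1/k}/2)^{k-1}$, move $\zeta$ to $0$, and wait. This gives $(H_k)$ with $C_0=4+2^{k-1}$.

Whatever its control, agent $i$ has $z(t)=t$ on $[0,3]$ and $y(3)=O(\ell_i,u_i)$. Afterwards $z\ge3$, because $\dot z=1$ whenever $z\le3$.

For (1), use the given scalar controls on $[0,2]$, no control on $[2,3]$, and only the constant $w=-2(\ell(3),\xi(3))/\Lambda$ on $[3,4]$. For $\Lambda$ large we have $|w|\le1/2$, and Lemma \ref{lem:random} applies.

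For (2), the condition $z(4+\tau)=4$ means that $\tau=8\int\psi(z)v_0\,dt$. Hence $\tau\ge0$ and $|\zeta|\le\tau$ at all times. It follows that $|y(4+\tau)-y(3)|\le\tau^{k-1}\cdot\tau$.
\end{proof}

\subsection{Profiles}
A \emph{profile} is one of the following functions of time: the zero function; a fixed smooth $\phi_*:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$; or
\[\phi_h(t)=\frac1M\sum_{l=1}^Mh_l\,\rho(Mt-l+1),\qquad h\in\{-1,1\}^M,\quad\sum_lh_l=0.\]
For a profile $\varphi$ let $\kappa(\varphi)=\int_0^2\varphi_+$, so that $\kappa(\phi_h)=\frac1{4M}$. The \emph{defect} of a scalar control $u$ is
\[\kappa(\varphi)-\Big|\int_0^2\varphi u\Big|\ge0.\]

A \emph{standard population} has $n\le N$ agents with profiles $\phi_{h^1},\dots,\phi_{h^n}$, all with the same $M$, and $D=\lfloor(N-n)/2\rfloor$ agents with profile $\phi_*$. The remaining agents have the zero profile. In its \emph{standard strategy}, agent $i\le n$ uses $\chi_{\{\phi_{h^i}>0\}}$ or $\chi_{\{\phi_{h^i}<0\}}$ with equal probabilities, the next $D$ agents use $u\equiv1$, and the others use $u\equiv0$. In this strategy all defects vanish and $\sum_i\mathbb Eu_i\le N/2$.

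\begin{lemma}[Imbalance]\label{lem:imb}
Suppose that a standard population uses deterministic scalar controls with $\sum_iu_i\le N/2$ and with all defects at most $\delta$. For $i\le n$ choose $\sigma_i\in\{-1,1\}$ with $\sigma_i\int\phi_{h^i}u_i\ge0$. Then
\[\frac1M\sum_{l=1}^M\Big|\sum_{i=1}^n\sigma_ih^i_l\Big|\le2+(8Mn+4N)\delta.\]
\end{lemma}

\begin{proof}
The numbers $\bar u_{il}=2M\int\rho(Mt-l+1)u_i(t)\,dt$ lie in $[0,1]$, and $\sum_i\bar u_{il}\le N/2$. For $i\le n$ let $e_{il}=|\bar u_{il}-(1+\sigma_ih^i_l)/2|$. The defect of this agent equals $\frac1{2M^2}\sum_le_{il}$, so $\frac1M\sum_le_{il}\le2M\delta$. For an agent with profile $\phi_*$ let $e_{il}=1-\bar u_{il}$. Then $\frac1M\sum_le_{il}\le2\int_0^1(1-u_i)\le2\delta$.

Put $S_l=\sum_{i\le n}\sigma_ih^i_l$. The constraint gives $(n+S_l)/2+D-\sum_ie_{il}\le N/2$, whence $S_l\le1+2\sum_ie_{il}$. So the average of $(S_l)_+$ over $l$ is at most $1+(4Mn+2N)\delta$. Since $\sum_lS_l=0$, the average of $|S_l|$ is twice that of $(S_l)_+$.
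\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}
We index the profiles we need by a parameter $\lambda\in\R^2$. The profiles $0$, $\phi_*$ and $\phi_{(1,-1)}$ get the parameters $(0,0)$, $(-1,0)$ and $(0,-1)$. For each power of two $n$, take $h^1,\dots,h^n$ from Lemma \ref{lem:signs}, with $M=64n$, and give $\phi_{h^i}$ the parameter $(1/n,i/n)$.

These profiles are uniformly Lipschitz in $t$. The supremum norm of each is at most twice the distance from its parameter to any other parameter. They therefore define a bounded Lipschitz function of $(t,\lambda)$, which we extend to a bounded Lipschitz function $\phi$ on $\R\times\R^2$.

A type is $\ell=(\lambda,\kappa,a,b)\in\R^2\times\R\times\R^q\times\R^q$, where $\lambda$ is the parameter of a profile $\varphi$, $\kappa=\kappa(\varphi)$, $|a|\le1$ and $|b|\le8$. We take
\[G(\ell,\xi)=(a+\xi b,\ \kappa-|\xi|),\]
cut off outside a large ball. The last component of the output is then the defect. Lemma \ref{lem:real} gives a system in dimension $3q+7$. We obtain $\mathbb B$ by identifying $y\in\R^q$ with $(4,0,0,0,(y,0))$.

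For the smooth system we keep only the first three profiles, and take
\[\phi=-\lambda_1\phi_*-\lambda_2\phi_{(1,-1)},\qquad G=\big(a+\xi b,\ 8(\kappa^2-\xi^2)\big),\]
smoothly cut off for large $\ell$ and $\xi$. Now either $\kappa=0$ or $\kappa\ge1/8$. So the last component of the output is at least the defect, and vanishes when the defect does.

In both claims below we use a standard population whose standard strategy satisfies Lemma \ref{lem:real}(1). Hence $\TT\le4$. If the $N$ agents arrive at time $4+\tau$, we take the scalar controls of Lemma \ref{lem:real}(2). Their defects are at most $\delta:=\tau^k$.

\medskip
\emph{Claim 1: for the first system, $\mathscr G_N(K,4)^k\ge cN^{-3/4}$ if $N\ge N_0$.}

Let $n$ be the power of two in $(\sqrt N/2,\sqrt N]$, and use the corresponding vectors $h^i$. Place all the targets at one point $y\in K$, and give every agent $a=y$ and $b=0$. Lemmas \ref{lem:signs} and \ref{lem:imb} give
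\[\frac{\sqrt n}{32}\le2+(512n^2+4N)\delta\le2+516N\delta,\]
which proves the claim.

\medskip
\emph{Claim 2: for both systems, $\mathscr G_N(K,4)^k\ge\eps/160$ if $\eps:=\eps_N(K)\ge16/N$.}

Let $r=\eps/2$. The definition of $\eps$ gives $\mathcal N(K,r)\ge N\eps/2$, and also $\eps\le2$. Put $n=\lceil N\eps/4\rceil$, so that $4\le n\le N\eps/2\le N$. We can thus find $y_1,\dots,y_n\in K$ at mutual distances greater than $r$. Set $y_{n+1}=y_1$. The target consists of $y_1,\dots,y_n$ and of $N-n$ further copies of $y_1$.

Agent $i\le n$ has $h^i=(1,-1)$, so that $M=2$ and $\kappa=1/8$, and
\[a=\frac{y_i+y_{i+1}}2,\qquad b=4(y_{i+1}-y_i).\]
The standard strategy sends it to $y_i$ or to $y_{i+1}$ with equal probabilities. All the other agents have $a=y_1$ and $b=0$.

If $9\delta>r$, then $\delta>\eps/18$ and we are done. Otherwise the agents $i>n$ are all assigned to $y_1$, and the first $n$ agents take each of $y_1,\dots,y_n$ once. The first component of the output of agent $i\le n$ lies within $8\delta$ of $y_{i+1}$ if $\sigma_i=1$, and of $y_i$ if $\sigma_i=-1$. That point is therefore its target. In particular we cannot have $\sigma_i=1$ and $\sigma_{i+1}=-1$, with indices modulo $n$. Hence all the signs agree, and Lemma \ref{lem:imb} gives $n\le2+20N\delta$. Thus $\delta\ge n/(40N)\ge\eps/160$.

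\medskip
If $\eps_N(K)<16/N$, the bound for the first system follows from Claim 1 alone. Otherwise it follows from the two claims together. The bound for the smooth system is Claim 2.\qed

\begin{remark}
We have not determined the optimal rate for $d=1$, nor whether the logarithm in Theorem \ref{thm:domino}(2) can be removed. The term $N^{-3/4}$ is shown to be sharp only in the class of Lipschitz fields.
\end{remark}

\appendix
\section{Basic estimates}\label{sec:app}

Both results in this appendix are standard, and we prove them for completeness.

\begin{lemma}[Stability]\label{lem:stab}
Given a system and $\bar T$, there is $C$ such that for all $x$, all controls $u,v$ and all $T\le\bar T+1$,
\[|\gamma^{x,u}(T)-\gamma^{x,v}(T)|\le C\sup_{t\le T}\Big|\int_0^t(u-v)\Big|.\]
\end{lemma}

\begin{proof}
With $\gamma=\gamma^{x,u}$ and $\tilde\gamma=\gamma^{x,v}$, we have
\[\gamma(t)-\tilde\gamma(t)=\int_0^t\big[f(\gamma,v)-f(\tilde\gamma,v)\big]+\sum_{j=1}^m\int_0^tf_j(\gamma)(u^j-v^j).\]
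The functions $f_j\circ\gamma$ are bounded and Lipschitz, uniformly in $x$ and $u$. Integration by parts bounds the last sum by a constant times the supremum in the statement. Gronwall's lemma completes the proof.
\end{proof}

\begin{lemma}[Sign vectors]\label{lem:signs}
Let $n\ge1$ and $M=64n$. There are $h^1,\dots,h^n\in\{-1,1\}^M$, each with zero sum, such that
\[\frac1M\sum_{l=1}^M\Big|\sum_{i=1}^n\sigma_ih^i_l\Big|\ge\frac{\sqrt n}{32}\qquad\text{for all }\sigma\in\{-1,1\}^n.\]
\end{lemma}

\begin{proof}
Choose the first $32n$ entries of each vector independently and uniformly, and let the last $32n$ be their negatives. Fix $\sigma$. The sums $S_l=\sum_i\sigma_ih^i_l$, $l\le32n$, are independent, with $\mathbb ES_l^2=n$ and $\mathbb ES_l^4\le3n^2$. By the Paley--Zygmund inequality, $|S_l|\ge\sqrt n/2$ with probability at least $3/16$. By Hoeffding's inequality, the probability that this happens for less than a fraction $1/16$ of these indices is at most $\exp(-2\cdot32n/64)=e^{-n}$. Since $2^ne^{-n}<1$, some choice works for every $\sigma$.
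\end{proof}

\end{document}
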